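\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\def\eps{\varepsilon}
\def\la{\lambda}
\numberwithin{equation}{section}

\begin{document}

\title{Random roommates with switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pittel and Rudov call a matching $\eps$-stable if no two agents would both gain more than $\eps$ by pairing up, the utilities being independent exponentials with rate $\la$. In a two-sided market such a matching always exists. We ask how large the switching cost $\eps$ must be for one to exist among an even number $n$ of roommates, where for $\eps=0$ there is typically none. The expected number of $\eps$-stable matchings is super-polynomial as soon as $\eps\la\gg n^{-1}\log n$. We show that the matchings themselves appear much later: the probability that one exists tends to $0$ if $\eps\la\log^2n\to0$, and to $1$ if $\eps\la\log^2n\to\infty$. For $\eps\la=c/\log^2n$, with $c$ fixed and small, the lower and upper limits of this probability are both of order $c^{1/4}$.
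\end{abstract}
\maketitle

\section{Introduction and main results}

In the roommates problem an even number $n$ of agents, each ranking all the others, are to be split into pairs. Gale and Shapley \cite{GS} observed that there may be no stable way to do it. For independent, uniformly random preferences, Pittel \cite{Pit1} proved that the expected number of stable matchings tends to $e^{1/2}$, and Pittel and Irving \cite{PI} bounded the limiting probability of existence by $e^{1/2}/2$. Mertens \cite{Mer} conjectured that this probability is of order $n^{-1/4}$, and Chin and Michelen \cite{CM} recently proved that it is at most $n^{-1/17}$ for large $n$.

Pittel and Rudov \cite{PR} introduced switching costs into the random two-sided market, and their definition applies equally to roommates. Let $X_{uv}$, $u\ne v$, be independent and uniform on $[0,1]$, and let $\la^{-1}\log(1/X_{uv})$ be the utility of $v$ to $u$. Put $q=e^{-\eps\la}$. A perfect matching $M$ is \emph{$\eps$-stable} if there is no pair $\{u,v\}$ with
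\[
X_{uv}<qX_{u,M(u)}\quad\text{and}\quad X_{vu}<qX_{v,M(v)}.
\]
It is proved in \cite{PR} that, with two sides, the expected number of $\eps$-stable matchings turns from polynomial to super-polynomial as $\eps\la$ passes the order $n^{-1}\log n$. With one side a more basic question arises. \emph{How large a switching cost does it take for a random market to have a stable outcome at all?}

The expectation suggests the scale of \cite{PR}. Conditioning on the entries along a fixed matching $M$, as is done there, we find that it equals
\[
(n-1)!!\int_{[0,1]^n}\prod_{\{u,v\}\notin M}(1-q^2x_ux_v)\,d\mathbf x
=\frac{(n-1)!!}{q^{n}}\int_{[0,q]^n}\prod_{\{u,v\}\notin M}(1-y_uy_v)\,d\mathbf y .
\]
For bounded $\eps\la$ this is $(e^{1/2}+o(1))e^{\eps\la n}$, by \cite{Pit1} and Lemma \ref{plant} below. The suggestion is wrong by a factor of almost $n$. Let $P_n$ be the probability that an $\eps$-stable matching exists, and let $n\to\infty$ through even values.

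\begin{theorem}\label{thm1}
{\bf(i)} If $\eps\la\log^2n\to0$, then $P_n\to0$. {\bf(ii)} If $\eps\la\log^2n\to\infty$, then $P_n\to1$.
\end{theorem}

So the least cost that stabilizes the market is, in probability, of exact order $1/(\la\log^2n)$. In particular, for fixed $\la$ every fixed positive cost suffices. On the other hand, for $\eps\la=\log^{-3}n$ there is typically no $\eps$-stable matching, although the expected number exceeds $\exp(n/\log^3n)$.

The transition is gradual. For $\rho>0$ and $z=(1+\rho)^{-2}$, define
\[
\Phi(\rho)=\exp\Bigl(-\sum_{\ell=3,5,\dots}\frac{z^\ell}{\ell}\Bigr)=e^z\sqrt{\frac{1-z}{1+z}} .
\]
Then $\Phi(\rho)\sim e\sqrt\rho$ as $\rho\to0$, and $\Phi(\rho)\to1$ as $\rho\to\infty$.

\begin{theorem}\label{thm2}
There are absolute constants $a_1,a_2,c_0>0$ such that, for fixed $c\in(0,c_0]$ and $\eps\la=c/\log^2n$,
\[
\Phi(a_1\sqrt c)\le\liminf P_n\le\limsup P_n\le\Phi(a_2\sqrt c).
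\]
Thus both limits are of order $c^{1/4}$.
\end{theorem}

Here is the idea. By Tan's theorem \cite{Tan}, the obstructions to exact stability are certain odd cycles of agents. The hard ones to remove are the short ones, whose entries contain no near-ties. To break such a cycle, some outsider must accept a partner who is worse by a constant factor. Those whom he passes over must then be given better partners, who are demoted in their turn, and so on. The resulting cascade branches, and its branches end at near-ties. Roughly, a demotion by a factor $1+\rho$, with $\rho$ small, involves $\exp(\Theta(\rho/\sqrt{\eps\la}))$ agents, and only $n$ are available.

We use Tan's stable partitions and an inequality from Pittel's study \cite{Pit2} of their random version. Working conditionally on a given stable structure, and paying for it with a first moment, is the approach of \cite{CM}. Lemma \ref{close} is a variant of the second moment computations in \cite{Pit1,Pit2}. Our proposal sequences descend from those of McVitie and Wilson \cite{MW} and of Tan and Hsueh \cite{TH}. A related relaxation, in which both agents must gain a given number of places in their lists, is studied for worst-case existence and complexity in \cite{tst}.

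{\bf Note.} We do not prove that $P_n$ converges when $\eps\la=c/\log^2n$, nor that it stays away from $1$ for every fixed $c$. We expect both to be true.

\section{Proofs}

Only the product $\eps\la$ matters, so let $\la=1$. Throughout, $\eps=c/\log^2n$ with $c>0$ fixed, and $n$ is large. We multiply all entries by $\sqrt n$, so that they are uniform on $[0,\sqrt n]$. The letter $C$ denotes absolute constants. An event holds \emph{quite surely} (q.s.) if it fails with probability $n^{-\omega(1)}$. Until Lemma \ref{upper}, $n$ may be odd.

\subsection{Stable partitions}
For a permutation $\Pi$ of the agents, call $t_u=X_{u,\Pi^{-1}(u)}$ the \emph{threshold} of $u$, with $t_u=\infty$ at a fixed point. We call $\Pi$ a \emph{stable partition} if its even cycles have length $2$, if $X_{u,\Pi(u)}\le t_u$ whenever $\Pi(u)\ne u$, and if no pair has $X_{uv}<t_u$ and $X_{vu}<t_v$. Tan \cite{Tan} proved that a stable partition always exists, and that all stable partitions have the same odd cycles. These cycles are called \emph{parties}. Let $S$ be their union, and let $V$ be the union of the $2$-cycles, or \emph{couples}.

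Define a law $\Prob^*$ for $(X,\Pi)$ as follows. Choose $\Pi$, with no fixed point and no even cycle longer than $2$, with probability proportional to $n^{-(n+|S|)/2}$. Choose the $t_u$ independently, with density $e^{-t}$ for $u\in V$ and $te^{-t}$ for $u\in S$. For $u\in S$ let $X_{u,\Pi(u)}$ be uniform on $[0,t_u]$. For pairs not adjacent in $\Pi$, let the points $(X_{uv},X_{vu})$ be independent and uniform on $[0,\sqrt n]^2\setminus([0,t_u]\times[0,t_v])$. (If some $t_u\ge\sqrt n$, define them arbitrarily.)

\begin{lemma}\label{plant}
{\bf(i)} For any event $\mathcal E$, the expected number of fixed-point-free stable partitions with $(X,\Pi)\in\mathcal E$ is $\E^*[\psi;\mathcal E]$, where $\psi=O(n^{1/4})$ depends only on $\Pi$ and $t$.

{\bf(ii)} Under $\Prob^*$, q.s. there are at most $\log^2n$ parties, the empirical distribution of the $t_u$ is asymptotically exponential with mean $1$, and
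\begin{equation}\label{typ}
|S|\le n^{0.55},\quad \max t_u\le\log^2n,\quad \Bigl|\sum t_u-n\Bigr|\le n^{0.6},\quad \sum t_u^2\le3n .
\end{equation}

{\bf(iii)} The stable partitions of a random instance q.s. have no fixed point.
\end{lemma}

\begin{proof}
Fix $\Pi$ with $|S|=m$. The $n+m$ entries along its cycles have density $n^{-(n+m)/2}$. Given admissible values for them, $\Pi$ is stable with probability $\prod(1-t_ut_v/n)$, the product being over non-adjacent pairs. Given stability, these pairs are distributed as under $\Prob^*$. As in \cite[Lemma 4.1]{Pit2}, the inequality $\log(1-z)\le-z-z^2/2$ gives, with $y=\sum t_u^2/n$,
\[
\prod\Bigl(1-\frac{t_ut_v}n\Bigr)\le\exp\Bigl(-\frac{(\sum t_u)^2}{2n}+\frac{9y-y^2}4\Bigr)\le C\exp\Bigl(\frac n2-\sum t_u\Bigr).
\]
There are $n!\,p_m/(2^jj!)$ choices of $\Pi$, where $j=(n-m)/2$ and $p_m$ is the fraction of permutations of $m$ points whose cycles are all odd and longer than $1$. Now $p_m\le[x^m]\sqrt{(1+x)/(1-x)}=O((m+1)^{-1/2})$, so
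\[
\psi\le C\,n!\,e^nn^{-n}\sum_mp_m\,\Prob\bigl(\mathrm{Poisson}(n/2)=j\bigr)=O(n^{1/4}).
\]
The terms of this sum are proportional to $\Prob^*(|S|=m)$, and the term $m=0$ or $m=3$ is of order $n^{-1/2}$. This gives the bound on $|S|$. The fraction of permutations of $m$ points with more than $\log^2n$ cycles is at most $(m+1)2^{-\log^2n}$, which bounds the number of parties. The rest of (ii) is standard concentration.

If $v$ is a fixed point, the other agents have a fixed-point-free stable partition with $X_{uv}\ge t_u$ for all $u$. Given that partition, this has probability at most $\exp(-\sum t_u/\sqrt n)$. So (iii) follows from (i) and (ii) for $n-1$ agents.
\end{proof}

Thus an event of $\Prob^*$-probability $o(n^{-1/4})$ is unlikely to occur for any stable partition. When working under $\Prob^*$ we assume the properties in (ii).

\subsection{How far an agent can be demoted}
In this subsection we work under $\Prob^*$, given $\Pi$ and the entries along its cycles. Fix a set $Q$ of at most $n^{0.6}$ agents. An \emph{arrangement} is a partial matching $M$ together with numbers $x_u\in[0,\sqrt n]$ such that
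\begin{itemize}
\item $x_u=X_{u,M(u)}$ if $u$ is matched;
\item no pair has $X_{uv}<qx_u$ and $X_{vu}<qx_v$;
\item at most $n^{0.6}$ agents are single, and $x_u>t_u/q$ for every single $u\notin Q$.
\end{itemize}
Let $U_u$ be the larger of $t_u/q$ and the supremum of $x_u$ over the arrangements in which $u$ is single. Our goal is to show that $\sum(U_u-t_u)=O(\sqrt c\,n)$. We begin with a crude statement.

\begin{lemma}\label{close}
Quite surely: {\bf(i)} every stable partition with thresholds at most $\log^2n$ differs from $\Pi$ on at most $n^{0.6}$ agents; {\bf(ii)} every arrangement has at most $\delta_nn$ agents with $x_u>t_u/q$, where $\delta_n\to0$ is deterministic.
\end{lemma}

\begin{proof}
Fix $R\subseteq V$. Consider $N$ disjoint pairs $(w,f)$ in $R$, none a couple, with
\[
t_w<y_w:=qX_{wf}\le\log^2n,\qquad y_f:=qX_{fw}<qt_f .
\]
Let $A$ be the set of the $w$'s and $B$ the set of the $f$'s, and put $y_u=qt_u$ elsewhere in $R$. Call this a \emph{pattern} if no pair in $R$ has $X_{uv}<y_u$ and $X_{vu}<y_v$. Write
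\[
nz=\sum_{A}(y_w-t_w),\qquad \sigma=\sum_By_f+\sum_{R\setminus B}qt_u .
\]
The pair $\{u,v\}$ must avoid a region of area $y_uy_v-(y_u\wedge t_u)(y_v\wedge t_v)$. Summing these areas, we see that, given the entries of the $N$ pairs, a pattern occurs with probability at most $\exp(-z\sigma-nz^2/2+O(\log^4n))$.

Suppose that at most $\alpha$ sets $A$ are allowed for each $B$. Sum over the $N!$ bijections, and integrate over the $y_w$ with $z$ fixed. The expected number of patterns is at most
\[
\alpha q^{-2N}e^{O(\log^4n)}N\int_0^\infty e^{-nz^2/2}\Bigl(\sum_{|B|=N}\int z^Ne^{-z\sigma}\prod_{f\in B}dy_f\Bigr)\frac{dz}z .
\]
The bracket is the probability that exactly $N$ among independent events of probabilities $1-e^{-zqt_f}$, $f\in R$, occur. So it is at most $\min\{1,(3nz/N)^N\}$. Splitting the integral at $z=N/(6n)$, we get the bound
\begin{equation}\label{pat}
\alpha q^{-2N}\exp\bigl(O(\log^4n)-N^2/(72n)\bigr).
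\end{equation}

(i) Use \eqref{pat} with $q=1$ and $R=V$. For another stable partition $\Pi'$, let $A$ and $B$ be the sets of agents who are worse off and better off. Stability gives $\Pi(A)\subseteq B$ and $\Pi'(B)\subseteq A$, so both are equalities. We get a pattern with $\alpha=1$, and \eqref{pat} is negligible for $2N>n^{0.6}$.

(ii) For fixed $\delta>0$, a union bound shows that q.s. every $\delta n$ agents include a pair with both entries below $q\eps^{-1/2}$. So every arrangement has $o(n)$ agents with $x_u>\eps^{-1/2}$. Also, q.s. only $O(\sqrt\eps\,n)$ ordered pairs have $t_u<X_{uv}\le t_u/q$ and $X_{vu}\le\eps^{-1/2}$. So $o(n)$ agents have $t_u<x_u\le t_u/q$. Discard these two classes, the set $S$, the single agents, and the $M$-partners of all of them. The remaining set $R$ has $e^{o(n)}$ possible values.

Let $A_0=\{u\in R:x_u>t_u/q\}$ and $B=\{u\in R:x_u<t_u\}$. Stability of $\Pi$ gives $A:=M(B)\subseteq A_0$. Since no couple blocks the arrangement, $A_0\subseteq\Pi(B\cup R^c)$. Hence $|A_0|\le|B|+o(n)$, and $A$ has $e^{o(n)}$ possible values given $B$ and $R$. The pairs $(M(f),f)$, $f\in B$, form a pattern, so $|B|=o(n)$ by \eqref{pat}.
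\end{proof}

We shall compare arrangements with the states of a proposal process. Each agent $w$ has a \emph{pointer} $h_w$, initially $t_w/q$. An ordered pair $(w,f)$ is an \emph{offer} if $X_{wf}\le h_w$ and $X_{fw}\le t_f/q$. Its \emph{value} is $X_{fw}$. Let $g_f\le t_f$ be the best, that is, the least, value of an offer to $f$, and put $s=n^{-1}\sum g_f$.

We say that $w$ is \emph{held} by $f$ if his last offer, the one with the largest $X_{wf}$, is the best offer to $f$. He is \emph{anchored} at $f$ if, in addition, $f\notin Q$ and all other offers to $f$ have values above $g_f/q$. At each step we choose an agent who is not held or, failing that, one who has not yet moved. We raise his pointer to his next offer. Only offers are revealed.

\begin{lemma}\label{proc}
Quite surely the following hold at all times $T\le n/100$.

{\bf(i)} Every pointer, and the number of offers involving any one agent, is $n^{o(1)}$. Also $0.8\le s\le1.1$ and $\sum(h_w-t_w)\le2T+o(n)$.

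{\bf(ii)} At most $C\eps n$ agents are not anchored.

{\bf(iii)} If $T_0\le T-\sqrt n$, and $F$ is the set of agents whose best offer at time $T$ was made after time $T_0$, then $\sum_Fg_f\ge(T-T_0)/6$.
\end{lemma}

\begin{proof}
As long as the pointers are $n^{o(1)}$, the unrevealed pairs are independent, with density $(1+O(n^{-0.9}))/n$ on the part of the square not yet excluded. Moreover, q.s. each agent is then involved in $n^{o(1)}$ offers. So a pointer increment is asymptotically exponential with mean $1$, and the recipient and value $(f,a)$ of the new offer have density $(1+o(1))/n$ on $a\le t_f/q$, apart from $n^{o(1)}$ excluded recipients.

Initially there are q.s. $O(\eps n)$ offers other than those within couples. So at most $T+O(\eps n)$ agents have $g_f<t_f$. By Cauchy--Schwarz their thresholds sum to at most $0.18n$, whence $s\ge0.8$. A moving agent therefore becomes held with probability at least $1/2$. A held agent is displaced at a given step with probability at most $2\log^2n/n$. So q.s. nobody moves more than $\log^6n$ times, and (i) follows.

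The number of agents not held never increases, except from $0$ to $1$. A step produces a value in $[qg_f,g_f/q]$ with probability $O(\eps)$. This gives (ii).

For (iii), count the agents whose best offer is later than $T_0$ and has value above $1/2$. A step increases this count with probability at least $e^{-1/2}-0.18-o(1)>0.4$, and decreases it with probability at most $0.01$. So it is q.s. at least $(T-T_0)/3$ at time $T$.
\end{proof}

Fix a time $T$ and an arrangement, and let $x_w>h_w$. We define two kinds of \emph{obstacles} of $w$. If $w$ is anchored at $f$ and $qx_w>h_w$, then $f$ is his \emph{anchor obstacle}. An agent $f\notin Q$ with
\[
h_w<X_{wf}<qx_w,\qquad X_{fw}<qg_f
\]
is a \emph{side obstacle}. In both cases $x_f\le X_{fw}/q\le t_f/q$, so $f$ is matched, and not to $w$. No offer to $f$ from an agent other than $w$ has so small a value. Hence $x_{M(f)}>h_{M(f)}$, and the definition applies again to $M(f)$.

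A \emph{root} is a pair $(u,y)$ with $y>h_u$ such that some arrangement has $u$ single and $x_u=y$. Sets of roots are measured by summing over $u$ and integrating over $y$. The \emph{closure} of the root in such an arrangement is the least set that contains $u$, and contains $M(f)$ for every obstacle $f$ of each of its members. Let $b$ be the number of pairs $(w,f)$ with $w$ in the closure and $f$ a side obstacle of $w$.

\begin{lemma}\label{count}
Condition on the process up to time $T$, assuming {\rm(i)} and {\rm(ii)} of Lemma \ref{proc}. Fix a set $F$ and $\eta\ge0$ with $\sum_Fg_f\ge\eta n$. Let $k$ be the number of members of a closure that have an anchor obstacle in $F$. Let $N=o(n)$ and $\theta=(\eps+N/n)^{1/2}$. Then the expected measure of the roots that have a closure of some size $N'\le N$ with
\[
b-k+\eta N'/4\ge z
\]
is at most $n\theta e^{C\theta N-z}$.
\end{lemma}

\begin{proof}
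Explore the closure breadth first. On reaching $w$, list his obstacles, the anchor first and the others in increasing order of $X_{wf}$. Each obstacle $f$ not listed before gives $w$ the child $M(f)$. The children are distinct, and differ from $u$ since $u$ is single.

The \emph{record} of the exploration consists of this plane tree, with the anchor children marked, the agents $w$ and $f$ occurring in it, and the entries of the following pairs: the pairs $(M(f),f)$, and the side pairs $(w,f)$ that produced children. These pairs are distinct and unrevealed, since in each of them the first agent's entry exceeds his pointer and the second's is at most $t_f/q$. We bound the integral of $e^{b-k}$ over all records.

Put $\Delta_w=(qx_w-h_w)^+$. Any other unrevealed pair with $f\notin Q$ makes $f$ a side obstacle of $w$ with probability $(1+O(\eps))\Delta_wg_f/n$, and the two directions of a pair exclude each other. This event is forbidden if $f$ is outside the record. Otherwise it multiplies $e^b$ by at most $e$. The at most $2N$ agents of the record have $\sum g_f\le\sqrt{6nN}\le3\theta n$. So the other pairs contribute a factor of at most
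\[
\prod_w e^{-s'\Delta_w},\qquad s'=s-C\theta .
\]

We now sum node by node, in reverse order of exploration. A node $w=M(f)$ carries the operation $n^{-1}\sum_w\int dx_w$, and the root carries $n$ times this. The integral over $x_f\le X_{fw'}/q$ is charged to the parent $w'$. Factors $1+O(\eps)$, including those from the densities, are absorbed into the constants. A side child thus contributes to its parent $w$ at most
\[
C\Delta_w\,n^{-1}\sum_f\int_0^{g_f}a\,da\le C\Delta_w,
\]
and $j$ ordered side children contribute $(C\Delta_w)^j/j!$. Integrating against $e^{-s'\Delta_w}$ over $qx_w>h_w$ gives $C^j/(qs')$.

Each $f$ anchors at most one agent. So a node with an anchor child and $j$ side children has weight at most
\[
\frac{C^je^{C\theta}}{s}\cdot\frac1n\sum_fg_fe^{-\mathbf 1(f\in F)}\le C^je^{C\theta-\eta/4}.
\]
A node can lack an anchor child for three reasons. First, $h_w<x_w\le h_w/q$; this has weight $O(\eps)$, as $\sum h_w\le2n$. Second, $w$ is one of the $C\eps n$ agents not anchored. Third, $w$ is anchored at one of the at most $N$ obstacles listed earlier. So such a node, with $j$ side children, has weight at most $C^{j+1}\theta^2e^{-\eta/4}$; here we used $\eta\le1.1$.

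Multiply the weight of every node by $e^{\eta/4-C'\theta}$. The total weight of all finite trees is then at most the least nonnegative solution of
\[
r=e^{(C-C')\theta}\,\frac{r+C\theta^2}{1-Cr}.
\]
For a large constant $C'$ the right side at $r=\theta$ is at most $\theta$, so this solution is at most $\theta$. Hence the integral of $e^{b-k+\eta N'/4}$ over the records with $N'\le N$ is at most $n\theta e^{C'\theta N}$.
\end{proof}

The lemma says two things. A closure has few side obstacles, and yet many of its anchors lie in any given large set. Playing one against the other, we show that closures shrink geometrically as the process runs.

\begin{lemma}\label{env}
There are absolute constants $a_2,c_0>0$ such that, for $c\le c_0$, with $\Prob^*$-probability $1-O(n^{-1/2})$ uniformly in $Q$,
\[
\sum_u(U_u-t_u)\le a_2\sqrt c\,n .
\]
\end{lemma}

\begin{proof}
We may assume $\delta_n\ge1/\log n$. Put $N_i=2^{-i}\delta_nn$ and $N_*=\log n\sqrt{\log\log n}$, and let $I$ be the first index with $N_I\le N_*$. With $C_1$ a large constant, define
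\[
\theta_i=\sqrt{\eps+\frac{N_i}n},\quad \eta_i=C_1\Bigl(\theta_i+\frac{\log n}{N_i}\Bigr),\quad T_0=0,\quad T_{i+1}=T_i+\lceil6\eta_in\rceil .
\]
Since $I\sqrt\eps\le2\sqrt c$, we have $T_I\le13C_1\sqrt c\,n$. This is at most $n/100$ if $c_0$ is small.

Let $F_i$ be the set of agents whose best offer at time $T_{i+1}$ was made after $T_i$. Compare the obstacles of $w$ at these two times, in one arrangement. A side obstacle at time $T_{i+1}$ is a side obstacle at time $T_i$. An anchor obstacle outside $F_i$ is likewise an anchor obstacle at time $T_i$. An anchor obstacle $f\in F_i$ is a \emph{side} obstacle at time $T_i$, because the earlier best offer to $f$ has value above $X_{fw}/q$. Hence the closure can only shrink, and, taking $F=F_i$,
\begin{equation}\label{kb}
k(T_{i+1})\le b(T_i).
\end{equation}

Apply Lemma \ref{count} with $N=N_i$ and $z_i=C\theta_iN_i+\log n$ twice: at time $T_i$ with $F=\emptyset$, $\eta=0$, and at time $T_{i+1}$ with $F=F_i$, $\eta=\eta_i$. The exceptional roots, for all $i$ together, have expected measure $O(\log n)$. So their measure is $o(n)$ with probability $1-O(n^{-1/2})$.

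Take a root at time $T_I$ that is not exceptional, and an arrangement for it. By Lemma \ref{close}, its closure at time $0$ has size at most $N_0$. If the size at time $T_i$ is at most $N_i$, then by \eqref{kb} the size $N'$ at time $T_{i+1}$ satisfies
\[
\eta_iN'/4<z_i+k(T_{i+1})\le z_i+b(T_i)<2z_i .
\]
For large $C_1$ this gives $N'\le N_{i+1}$. So the closure at time $T_I$ has size at most $N_*$.

Let $Z$ be the measure of the roots at time $T_I$ with a closure that small. We bound $\E^*Z^j$, $j=\lceil\log n\rceil$, by repeating the proof of Lemma \ref{count}, with $F=\emptyset$, for $j$ roots. Explore them in turn, each in its own arrangement. An obstacle listed in an earlier tree produces no child. A node that already occurred in an earlier tree is made a leaf, and carries no factor $e^{-s'\Delta_w}$. The recorded pairs are still distinct, and each tree has at most $N_*$ nodes. The new kind of leaf has weight at most $jN_*\sqrt n/n\le\eps$. So the same node weights are valid with $\theta=\sqrt{3\eps}$, and, conditionally on the process,
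\[
\E^*Z^j\le\bigl(n\theta e^{C\theta N_*}\bigr)^j=\bigl(n(\log n)^{-1+o(1)}\bigr)^j .
\]
By Markov's inequality, $Z=o(n)$ with probability at least $1-1/n$.

Lowering $x_u$, for a single agent $u$, to any value above $t_u/q$ leaves an arrangement. So every $(u,y)$ with $h_u(T_I)<y<U_u$ is a root, and $\sum(U_u-t_u)\le2T_I+o(n)$.
\end{proof}

\subsection{The upper bound}
Define the \emph{weight} of a party $\gamma$ as $\beta(\gamma)=\sum_{v\in\gamma}t_v$, and put
\[
\nu(d\beta)=e^{-\beta}\sum_{\ell=3,5,\dots}\frac{\beta^{2\ell-1}}{\ell\,(2\ell-1)!}\,d\beta,\quad\text{so that}\quad \exp\Bigl(-\int e^{-\rho\beta}d\nu\Bigr)=\Phi(\rho).
\]
We now return to the original law of the instance.

\begin{lemma}\label{pois}
On bounded intervals, the weights of the parties converge to a Poisson process with intensity $\nu$. For each $\rho>0$,
\[
\E\prod_\gamma\bigl(1-e^{-\rho\beta(\gamma)}\bigr)\to\Phi(\rho).
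\]
\end{lemma}

\begin{proof}
Call an instance \emph{regular} if all its stable partitions satisfy \eqref{typ}, and at most $n^{0.9}$ agents have a threshold that depends on the partition. By Lemma \ref{plant}, there are at most $n^{0.3}$ stable partitions with probability $1-O(n^{-0.05})$. By Lemma \ref{close}(i), the instance is therefore regular with probability $1-O(n^{-0.05})$.

Consider the cyclic sequences of odd length $\ell\ge3$ in which everyone prefers his successor to his predecessor, with thresholds and weight defined as for parties. The expected number of them with weight in $d\beta$ is at most
\begin{equation}\label{cyc}
\frac{\beta^{2\ell-1}}{\ell\,(2\ell-1)!}\,d\beta,
\end{equation}
and is asymptotic to this for fixed $\ell$ and $\beta$.

Condition on the entries along some disjoint such cycles, with union $W$, where $|W|\le\log n$ and the total weight is $\beta\le\log n$. They are all parties exactly when no pair inside $W$ blocks, and some stable partition of the instance on $W^c$ forms no blocking pair with $W$. The first condition fails with probability at most $\beta^2/n$. The probability of the second lies between $\prod_{u\notin W,v\in W}(1-t_ut_v/n)$, for one stable partition of $W^c$, and the same product with $t_u$ replaced by its minimum $t_u^-$ over these partitions. By regularity, the cycles are all parties with probability
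\begin{equation}\label{cav}
e^{-\beta}+O(n^{-0.05}).
\end{equation}
So the factorial moments converge, with \eqref{cyc} providing domination. This is the first claim.

Put $K_n=(\log\log n)^2$. By \eqref{cyc} and \eqref{cav}, the expected sum of $e^{-\rho\beta(\gamma)}$ over the parties with $K<\beta(\gamma)\le K_n$ is at most
\[
\int_K^\infty e^{-\rho\beta}d\nu+O(n^{-0.05}e^{K_n})+o(1).
\]
The heavier parties q.s. contribute at most $e^{-\rho K_n}\log^2n=o(1)$. Letting $K\to\infty$ gives the second claim.
\end{proof}

\begin{lemma}\label{upper}
If $c\le c_0$, then $\limsup P_n\le\Phi(\rho)$ with $\rho=a_2\sqrt c$.
\end{lemma}

\begin{proof}
Fix $K$, and call a party \emph{light} if its weight is at most $K$. By \eqref{cyc}, the total length of the light parties is bounded in probability. So fix disjoint cycles as above, each of weight at most $K$, with $|W|$ bounded, and condition on the entries along them. Neglecting an $o(1)$ part of the measure \eqref{cyc}, assume that the entry of each $v\in W$ for his successor is below $qt_v$. We bound the probability that these cycles are exactly the light parties and that an $\eps$-stable matching $M$ exists. Write $x_u=X_{u,M(u)}$.

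We claim that each cycle has a member $v$ with $x_v\le t_v/q$ who is not matched along the cycle. Suppose not. The cycle is odd, so some $v$ is not matched along it, and then $x_v>t_v/q$. His predecessor $v'$ either is matched to his own predecessor or has $x_{v'}>t_{v'}/q$. So $X_{vv'}=t_v<qx_v$ and $X_{v'v}<qt_{v'}\le qx_{v'}$, a contradiction. With probability $1-o(1)$ all entries inside $W$ and off the cycles exceed $2K$. Then the partner of $v$ is outside $W$.

For $u\notin W$ and $v\in W$, reveal whether the event $\{X_{uv}\le2\log^2n,\ X_{vu}>t_v/q\}$ holds. Let $Q$ be the set of those $u$ for which it holds with some $v$. Then $Q$ is independent of the instance on $W^c$, and q.s. $|Q|\le n^{0.55}$. Reveal that instance and fix one of its stable partitions. By Lemmas \ref{plant} and \ref{env}, with probability $1-o(1)$ the instance is regular and $\sum(U_u-t_u)\le(\rho+o(1))n$. The pairs between $W^c$ and $W$ are still independent. Unless its event was found to hold, such a pair has density $(1+o(1))/n$ in the region $X_{vu}\le t_v/q$.

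If our cycles are exactly the light parties, then
\begin{itemize}
\item[(a)] the instance on $W^c$ has no light party;
\item[(b)] no pair $u\notin W$, $v\in W$ has $X_{uv}<t_u^-$ and $X_{vu}<t_v$.
\end{itemize}
Up to an event of probability $o(1)$, (b) implies that no such pair has $X_{uv}\le t_u/q$ and $X_{vu}\le t_v/q$. In that case every $u\notin Q$ matched into $W$ has $x_u>t_u/q$. So $M$ restricts to an arrangement on $W^c$, and our claim gives
\begin{itemize}
\item[(c)] each cycle has a member $v$ such that $X_{vu}\le t_v/q$ and $t_u/q<X_{uv}\le U_u$ for some $u\notin W$.
\end{itemize}
By Lemma \ref{pois} and the independence of the pairs, (a), (b) and (c) all hold with probability at most
\[
e^{-\nu[0,K]}\prod_\gamma e^{-\beta(\gamma)}\bigl(1-e^{-\rho\beta(\gamma)}\bigr)+o(1).
\]
Summing over the collections of cycles by \eqref{cyc}, we get
\[
\limsup P_n\le\exp\Bigl(-\nu[0,K]+\int_0^K(1-e^{-\rho\beta})\,d\nu\Bigr)=\exp\Bigl(-\int_0^Ke^{-\rho\beta}d\nu\Bigr).
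\]
It remains to let $K\to\infty$.
\end{proof}

\subsection{The lower bound}
Let $n$ be even. Fix $\rho>0$, and put
\[
\delta=\frac1{100(1+\rho)},\qquad\kappa=\frac{\delta^3\eps}{10},\qquad m=\lfloor\kappa n\rfloor,\qquad H=n^{0.05}.
\]
We work under $\Prob^*$, and write $\bar\imath=\Pi(i)$ for $i\in V$. We condition on the parties, the thresholds, and the indicators of $t_{\bar\imath}\ge1$, but \emph{not on the couples themselves}. The indicators of $t_i\ge1$ and $t_{\bar\imath}\ge1$ split $V$ into four classes, q.s. of size at least $n/10$ each. The couples form a uniformly random matching compatible with these classes. Hence, as long as at most $n^{0.1}$ couples have been revealed, any other $i$ satisfies
\begin{equation}\label{hid}
\Prob^*(\bar\imath=j\mid\text{revealed couples})=O(1/n)\quad\text{for every }j.
\end{equation}

We build the matching in an auxiliary two-sided market, independent of the couples. It has a firm $i$ and a worker $i$ for each $i\in V$. In the end firm $i$ will stand for the agent $i$, and worker $i$ for the agent $\bar\imath$. Each worker has an independent Poisson process of points $(d,j,a)$, with \emph{position} $d>0$, \emph{target} $j$ and \emph{value} $a$. There are three kinds of points:
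\begin{itemize}
\item \emph{bids}, with intensity $1/n$ on $j\in V$, $0<a<t_j$;
\item \emph{exits}, with intensity $1/n$ on $j\in S$, $0<a<t_j$;
\item \emph{jumps}, with intensity $1/(4n)$ on $j\in V$, $t_j<a<t_j/q$.
\end{itemize}
In addition, each pair of workers independently has a \emph{link} with probability $1/(4n)$, with positions $(d,d')$ uniform on $[1,2]^2$. A point of worker $i$ is \emph{void} if its target is $i$, or is the target of an earlier point of his of the same kind. A jump is also void if he has a bid at a position up to $H$ with the same target.

Call $i,j\in V$ \emph{neighbors} if they are linked, or if one has a point up to $H$ whose target is the other. Quite surely each index has at most $n^{0.06}$ neighbors, and each worker has between $n^{0.04}$ and $n^{0.06}$ bids, and at most $n^{0.06}$ jumps, up to $H$.

We couple this market with $X$. A non-void point of worker $i$ with $d\le H$ \emph{suggests} the values $(X_{\bar\imath j},X_{j\bar\imath})=(t_{\bar\imath}+d,a)$. A link between $i$ and $j$ suggests $(X_{\bar\imath\bar\jmath},X_{\bar\jmath\bar\imath})=(t_{\bar\imath}+d,t_{\bar\jmath}+d')$. A pair of agents not adjacent in $\Pi$ adopts one of its suggestions, if it has any. The suggestions for a pair have total intensity at most $1/n$, which is below the density required by $\Prob^*$. So a pair with no suggestion can be given \emph{residual} values that make its law correct. The residual density is $O(1/n)$ everywhere. It is $O(n^{-1.94})$ in the strips
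\begin{equation}\label{strip}
t_u<X_{uv}\le t_u+H,\quad X_{vu}<t_v\qquad(u\in V),
\end{equation}
since there the adopted values have density $(1-O(H\log^2n/n))/n$.

Initially worker $i$ is at position $0$ and sits at firm $i$, whose value is $t_i$. A free worker \emph{steps} by moving to his next bid $(d,j,a)$. If the bid is not void and $a$ is below the value of firm $j$, he sits at $j$, its value becomes $a$, and its previous occupant, if any, becomes free. Otherwise he stays free.

Free workers are created at near-ties. Let $\varphi(i)$ be the target of the first bid of worker $i$. Scan the workers in order, and make $i$ a \emph{seed} if this bid has position at most $\eps$, if $t_{\bar\imath}\ge1$ and $t_i,t_{\varphi(i)}\le\delta$, and if $i$ and $\varphi(i)$ are distinct and not yet reserved. In that case reserve both. Stop at $m$ seeds. Quite surely we get that many, since a full scan would yield more than $0.15\delta^3\eps n$ on average.

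To \emph{start} a seed $i$, we let worker $i$ leave firm $i$ vacant and step. He takes firm $\varphi(i)$ and frees worker $\varphi(i)$. If he is later displaced while firm $i$ is still vacant, he returns to it, at position $0$. So a firm $i$ is vacant only while worker $i$ is at a position at most $\eps$, and then $t_{\bar\imath}+\eps\le t_{\bar\imath}/q$.

We use two facts about this selection. Given the seeds and their first bids, the targets of the other bids are independent, each equal to $j$ with probability at most $2t_j/n$. Given also the targets and values of all bids, the \emph{gaps} leading up to the successive bids, except for the first gaps of seeds, are independent and stochastically at least exponential with mean $1+o(1)$.

Consider the following \emph{trial run}. Start all $m$ seeds, and give a token to each freed worker. In each of $D=\lceil4\rho/\kappa\rceil$ rounds, the holder of each token in turn steps, and the token goes to the worker who is free after that step. However, a token is removed if the bid it is about to use has a reserved target.

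The starts and the steps are called \emph{events}. The \emph{history} of a start is the start itself. The history of a step consists of that step, the history of the previous event of its token, and the history of the previous step with the same target, if there is one. If we perform only the events of a union of histories, in their original order, each has the same outcome as in the trial run.

Call a step \emph{cheap} if the previous event of its token has a history of size less than $n^{0.02}$. The cheap steps of a worker form an initial segment of his steps. Let $d_i$ be the position that worker $i$ reaches by cheap steps. Quite surely all $d_i\le H$.

\begin{lemma}\label{cheap}
There is an absolute constant $C_2$ such that, if $c\ge C_2\rho^2(1+\rho)^3$, then q.s. $\sum d_i\ge\rho n$.
\end{lemma}

\begin{proof}
A token is removed at a given turn with probability at most $4\delta\kappa$, and $4\delta\kappa D<1/5$. So q.s. at least $3m/4$ tokens survive.

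Define the \emph{size} of a token, or of an unreserved firm, as the size of the history of its latest event, truncated at $n^{0.02}$. It is $0$ if there is no such event. Sizes never decrease. After round $r$, let $p_r$ be the average size of the $m$ tokens, and let $nw_r$ be the sum over unreserved firms $j$ of $t_j$ times the size of $j$. Thus $p_0=1$ and $w_0=0$.

When a token of size $x$ meets a firm of size $y$, both get size at most $1+x+y$. So a turn in round $r$ increases the size of the token by a conditional mean of at most $1+2w_r$. It increases the weighted sum over firms by a conditional mean of at most $(1+x)\sum2t_j^2/n\le12x$. The increments are at most $n^{0.03}$, so by Azuma's inequality, q.s.
\[
p_r\le p_{r-1}+2(1+w_r),\qquad w_r\le w_{r-1}+13\kappa p_{r-1}\qquad(r\le D).
\]
Hence $p_r+(1+w_r)/\sqrt\kappa$ grows by a factor of at most $e^{15\sqrt\kappa}$ per round. For large $C_2$,
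\[
p_D\le2\kappa^{-1/2}e^{15D\sqrt\kappa}\le n^{0.01}.
\]
So only $o(m)$ tokens reach size $n^{0.02}$, and there are at least $2\rho n$ cheap steps. Which steps are cheap depends only on the seeds, targets and values. So the gaps they cross q.s. sum to at least $\rho n$.
\end{proof}

Let $\mathcal O$ be the event that every party has a member $v$ such that, for some $i\in V$,
\begin{equation}\label{open}
X_{v\bar\imath}<t_v\quad\text{and}\quad X_{\bar\imath v}<t_{\bar\imath}+d_i .
\end{equation}

\begin{lemma}\label{repair}
The $\Prob^*$-probability that $\mathcal O$ holds and there is no $\eps$-stable matching is $O(n^{-0.29})$.
\end{lemma}

\begin{proof}
\emph{Step 1: a partner for each party.} The probability that some pair with residual values satisfies \eqref{open} is $O(nH\cdot n^{0.55}\log^2n\cdot n^{-1.94})=O(n^{-0.33})$. So we may assume that each party is the target of an exit of some worker $i$ at a position below $d_i$. Choose the first such exit, in order of $i$ and then of position. It lies in the gap crossed by a cheap step. Take the history of the previous event of that step's token. From the initial state, perform the union of these histories over all parties.

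The exits to different parties are independent. So, except with probability $n^{0.02+0.05+0.55-1+o(1)}$, no worker involved in the history for one party has an exit up to $H$ to another party. The chosen workers are then distinct, and each is free at the beginning of the gap containing his exit. They move to their exits and leave the market. Fewer than $n^{0.021}/2$ seeds have been started.

\smallskip
\emph{Step 2: parking the free workers.} Let a free worker inspect the gap leading to his next bid. If it contains a jump, he \emph{parks} at the first one, without looking at its target. Otherwise he steps, and we continue with the worker who is then free, if any. Repeat until all free workers are parked.

The number of free workers never increases. A step across the first gap of a seed is never followed directly by another such step, because $\varphi$ of a seed is not a seed. Every other gap is inspected at most once. Condition on the seeds and on the targets and values of all bids, and run Steps 1 and 2 with a \emph{fixed} choice of cheap steps. Then each of these other gaps contains a jump with conditional probability at least $\eps/5$. So Step 2 lasts more than $n^{0.03}$ steps with probability at most $\exp(-n^{0.02})$. There are only $\exp(O(\log^3n))$ choices of cheap steps, so the bound $n^{0.03}$ holds q.s. for the actual choice too.

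Let $B$ be the set of indices of the firms and workers involved so far; $|B|\le n^{0.031}$. Call the parked workers and the vacant firms \emph{defects}. The number of vacant firms is the number of parked workers plus the number of parties, and the number of parties is even. So the number of defects is even. It is at most $n^{0.021}$.

\smallskip
\emph{Step 3: removing the defects in pairs.} Put $L=\lceil\log^5n\rceil$. The \emph{path} of $j$ is $j,\varphi(j),\dots,\varphi^L(j)$. A worker is \emph{slow} if his first bid is beyond position $2$, which has probability $e^{-2}+o(1)$. A path is \emph{good} if its indices are distinct and at least $L/10$ of its workers are slow.

Unconditionally, the $\varphi(i)$ are independent and take any given value with probability $n^{-1+o(1)}$. So the expected number of bad paths is $n^{o(1)}$, and the expected number of intersecting pairs of paths is $n^{1+o(1)}$. By Markov's inequality and Cauchy--Schwarz, with probability $1-O(n^{-0.29})$ every nonempty $B'\subseteq V$ satisfies
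\begin{equation}\label{paths}
\#\{j:\text{the path of $j$ is bad or meets }B'\}\le2\bigl(|B'|\,n^{1.3}\bigr)^{1/2}.
\end{equation}

Each defect in turn now produces a free worker $j$ at position $0$. For a parked worker, reveal the target $j$ of his jump. He takes firm $j$, whose value becomes that of the jump, and frees worker $j$. For a vacant firm $v$, reveal $j=\bar v$, discard the firms $v$ and $j$, and declare worker $j$ free. Note that this worker stands for the agent $v$.

In both cases $j$ takes any given value with probability at most $n^{-1+o(1)}$, by \eqref{hid} in the second case. Use \eqref{paths} with $|B'|\le n^{0.04}$. Except with probability $n^{0.021+0.67-1+o(1)}=O(n^{-0.3})$, the jumps used are not void, and the paths of these workers are good and disjoint from $B$ and from each other.

The firms on such a path are in their initial state, apart from the first. So by successive steps we can make any worker on the path the free one. A free slow worker can also use a jump at a position up to $2$, and so free the first worker of a new path. The slow workers of a good path q.s. have at least $\log^2n$ such jumps, none inspected before. While at most $n^{0.6}$ indices are in use, \eqref{paths} shows that each of these jumps, with conditional probability $1-o(1)$, is not void and leads to a good path avoiding all indices in use.

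Hence q.s. we can grow from each defect a complete binary tree of good paths, with between $n^{0.55}$ and $2n^{0.55}$ leaves, all the paths being disjoint from $B$ and from each other. This uses $n^{0.571+o(1)}$ indices at most. The target of every jump of a worker in $B$ or in these trees is revealed only after that worker and the vacant firms have been determined. So, except with probability $n^{0.6+0.06+0.021-1+o(1)}=O(n^{-0.3})$,
\begin{equation}\label{nojump}
\text{none of these workers has a jump up to $H$ to a vacant firm.}
\end{equation}

Pair the defects arbitrarily. For each pair of trees there are at least $n^{1.1}$ pairs of slow workers, one in a leaf of each tree. So q.s. one of these pairs is linked. Choose the first linked pair in a fixed order. In each of the two trees, perform the steps and jumps that make the chosen worker free. Then move the two workers to the positions of their link and match them to each other.

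No free worker remains. Let $Z$ consist of $B$ and the indices involved in the moves performed in Step 3. Then $|Z|\le n^{0.04}$, and all positions are at most $H$. By construction,
\begin{equation}\label{inv}
\begin{gathered}
\text{if a worker has reached a non-void bid $(d,j,a)$,}\\
\text{then firm $j$ is occupied and its value is at most $a$.}
\end{gathered}
\end{equation}

\smallskip
\emph{Step 4: back to roommates.} Call $j\in Z$ \emph{hidden} if its couple has not been revealed. The indices of the occupied firms in $Z$, and of the linked workers, are all hidden. The following hold except with probability $O(n^{-0.3})$.
\begin{itemize}
\item[(a)] For hidden $j$, the index $\bar\jmath$ is not in $Z$, and is not a neighbor of any $i\in Z$ or of any $\bar\imath$ with $i\in Z\setminus\{j\}$.
\item[(b)] The workers of $Z$ have no exits up to $H$, and no links among themselves, other than the chosen ones.
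\item[(c)] For $u=\bar\imath$ with $i\in Z$, no pair has residual values in the strip \eqref{strip}. No two such agents $u,v$ have residual values in $[t_u,t_u+H]\times[t_v,t_v+H]$.
\end{itemize}
Indeed, by \eqref{hid}, (a) fails with probability $O(|Z|^2n^{0.06-1})$. We always chose the first suitable exit or link, so given our choices the others are dominated by fresh copies. Thus (b) fails with probability at most $|Z|Hn^{0.55-1+o(1)}+|Z|^2/n$. Finally, (c) fails with probability $O(|Z|Hn^{-0.94}+|Z|^2H^2/n)$.

For hidden $i$, let the agents $i$ and $\bar\imath$ play firm $i$ and worker $i$. For a vacant firm $v$, let the agents $\bar v$ and $v$ play the workers $v$ and $\bar v$. By (a), no agent plays two roles, and every point or link that we used is the only suggestion for its pair, and so is adopted. Match these agents as in the auxiliary market, and keep all other couples. In each party one member is matched through the chosen exit; match the others along the cycle.

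This is a perfect matching $M$. Write $x_u=X_{u,M(u)}$. If $u$ plays a worker, $x_u-t_u$ is that worker's position. All other agents have $x_u\le t_u/q$, and so does $\bar v$ for each vacant firm $v$.

Suppose that $X_{uv}<qx_u$ and $X_{vu}<qx_v$. The pair is not a couple, since one member of each couple has $x\le t/q$. It is not adjacent in a party, since $x\le t$ on $S$. By stability of $\Pi$ we may assume $X_{uv}>t_u$. Then $u$ plays a worker whose position exceeds $X_{uv}-t_u$.

If $X_{vu}<t_v$, then by (b) and (c) the values come from a non-void bid that this worker has passed. So $x_v\le X_{vu}$ by \eqref{inv}, a contradiction. If $X_{vu}>t_v$, then $x_u>t_u/q$ and $x_v>t_v/q$. So each of $u,v$ either is $\bar\jmath$ for a hidden $j$, or is the index of a vacant firm. By (a) and \eqref{nojump} the values do not come from a jump, by (b) they do not come from a link, and by (c) they are not residual. This is again a contradiction, so $M$ is $\eps$-stable.
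\end{proof}

The event $\mathcal O$ can fail with probability bounded away from $0$, so the factor $n^{1/4}$ in Lemma \ref{plant} is too costly for it. We use monotonicity instead.

\begin{lemma}\label{lower}
If $c\ge C_2\rho^2(1+\rho)^3$, then $\liminf P_n\ge\Phi(\rho)$.
\end{lemma}

\begin{proof}
Take a random instance $X$, and choose $\Pi$ uniformly among its $\mathcal N(X)$ stable partitions. We may ignore fixed points. Attach the auxiliary market according to its conditional $\Prob^*$-law given $(X,\Pi)$. The resulting law has density $\psi/\mathcal N(X)=O(n^{1/4})$ with respect to $\Prob^*$. So by Lemmas \ref{cheap} and \ref{repair}, q.s. $\sum d_i\ge\rho n$, and $P_n\ge\Prob(\mathcal O)-o(1)$.

Condition on $\Pi$, the entries inside $V$, the entries inside $S$, and the bids. This determines $\psi$ and the $d_i$. For $u\in V$ and $v\in S$, put $Y_{uv}=X_{uv}$ if $X_{vu}<t_v$, and $Y_{uv}=\infty$ otherwise. Under $\Prob^*$ these variables are independent.

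By Tan's theorem, $\mathcal N(X)$ is the number of stable matchings $M'$ of $V$ with $X_{u,M'(u)}\le Y_{uv}$ for all $u$ and $v$. Hence both $1/\mathcal N(X)$ and the indicator of $\mathcal O$ are nonincreasing in the $Y_{uv}$. By Harris's inequality \cite{Har}, two nonincreasing functions of independent variables are nonnegatively correlated. So, conditionally, when $\sum d_i\ge\rho n$ and all $d_i\le H$,
\[
\Prob(\mathcal O)=\frac{\E^*[\mathbf 1_{\mathcal O}/\mathcal N]}{\E^*[1/\mathcal N]}\ge\Prob^*(\mathcal O)\ge\prod_\gamma\bigl(1-e^{-\rho\beta(\gamma)}\bigr).
\]
Now average and apply Lemma \ref{pois}.
\end{proof}

For $\rho=a_1\sqrt c\le1$ with $8C_2a_1^2\le1$, the condition of Lemma \ref{lower} holds. So Lemmas \ref{upper} and \ref{lower} prove Theorem \ref{thm2}. Since $P_n$ is nondecreasing in $\eps$, part (i) of Theorem \ref{thm1} follows from Lemma \ref{upper} as $c\to0$, and part (ii) follows from Lemma \ref{lower} as $\rho\to\infty$.

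\end{document}
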